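# Regression after Imputation: A Short Proof of the De-imputation Theorem

Claude

*Autonomous unpublished manuscript*

Bertsimas, Delarue and Pauphilet (2021) determined the rule that a universally consistent learner converges to when a missing covariate is filled in deterministically. Their proof averages over shrinking balls and treats discrete and continuous covariates separately. We derive the rule from two identities. The first says that the Bayes predictor is affine in the missingness indicator, with coefficients that can be read from the imputed data. The second computes the conditional mean of that indicator in one line. The argument needs no density, continuity or missing-at-random assumption, and it also gives the exact excess risk of imputation.

*Key words:* Impute-then-regress; Bayes consistency; Conditional expectation.

---

## 1. Introduction

Most learning algorithms require complete inputs, so missing entries are commonly filled in before training. The learner then no longer knows which entries were measured. Theorem 1 of Bertsimas et al. (2021) describes the consequence when one covariate can be missing. Away from the imputed value, the learner recovers the regression function of the complete cases. At the imputed value, it mixes this function with that of the incomplete cases, weighting the latter by the posterior probability that the entry was missing.

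*Contributions and outline.* We give a short proof of this theorem that uses only the definition and basic rules of conditional expectation. The idea is that imputation erases a single bit from an observation, and every function of a bit is affine. It therefore suffices to predict that bit.

We prove the theorem in the stronger form stated in the authors' revision (Bertsimas et al. 2024), which drops the regularity and missing-at-random (MAR) assumptions. That form also conditions on the covariate being observed in one term where the 2021 statement does not. We show by example that this correction is necessary.

Section 2 discusses earlier arguments. Section 3 states the theorem, derives the criterion for Bayes optimality, and recovers the 2021 formulation. Appendix A contains the complete proof.

*Notation.* The response is $Y$, and the covariates are $\mathbf X=(X_1,\mathbf Z)\in\mathbb R^d$, where $\mathbf Z=\mathbf X_{2:d}$ is always observed. Likewise, $\mathbf x=(x_1,\mathbf z)$. We set $M=1$ if $X_1$ is missing and $M=0$ otherwise. Given an imputation rule $\mu:\mathbb R^{d-1}\to\mathbb R$, let

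$$
\mathbf W=\big((1-M)X_1+M\mu(\mathbf Z),\ \mathbf Z\big),\qquad D=\mathbb 1\{W_1=\mu(\mathbf Z)\}.
$$

Thus $\mathbf W$ is the imputed vector, and $D$ indicates that it looks imputed. For a function $h$ on $\mathbb R^d$, we write $h^\circ(\mathbf z)=h(\mu(\mathbf z),\mathbf z)$.

## 2. Review of earlier arguments

We first recall how the theorem was obtained, then turn to neighboring results and the ideas we borrow.

### 2.1. Local averaging

Josse et al. (2019) proved that constant imputation of one continuous covariate is consistent under MAR. Bertsimas et al. (2021) adapted their approach to almost surely continuous rules and to discrete covariates. They average $Y$ over a ball around $\mathbf x$ and let the radius vanish. Their proof has three cases. The last splits into a discrete subcase, handled by dominated convergence, and a continuous subcase, handled by comparing volumes in dimensions $d$ and $d-1$.

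The general statement proved below is due to Bertsimas et al. (2024, Section 2). Their main text also explains it through neighborhoods of $\mathbf x$, in two cases. We have not examined the appendix of that revision, so our comparison with it is limited to this account.

### 2.2. Finite covariates and generic imputation rules

When all covariates take finitely many values, Manski et al. (2021, equations (6)–(7)) obtain the same mixture from the law of large numbers in each cell. Their calculation requires cells of positive probability, and there are none when $\mathbf Z$ has a density. Le Morvan et al. (2021) allow several missing covariates with a joint density, and use Thom's transversality theorem to prove Bayes consistency for generic smooth rules. Their setting excludes discrete covariates, for which a proper mixture can occur.

Our starting point, the decomposition of the Bayes predictor by missingness pattern, is standard (Le Morvan et al. 2020; Bertsimas et al. 2021, equation (3)). For linear models, the relation between imputation and terms that are affine in the missingness indicator appears in Le Morvan et al. (2020, Proposition 3.1) and Bertsimas et al. (2021, Section 4.3). We apply the affine form to the Bayes predictor itself.

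## 3. The limit of impute-then-regress

Section 3.1 treats an arbitrary missingness mechanism, and Section 3.2 specializes to MAR. Throughout, $Y$ is integrable and the training examples are i.i.d.

**DEFINITION 1.** A learner is *universally consistent* if, for every law of a fully observed pair $(\mathbf U,Y)$, its output on $n$ independent copies converges to $\mathbf u\mapsto\mathbb E[Y\mid\mathbf U=\mathbf u]$ as $n\to\infty$.

Any usual mode of convergence relative to the law of $\mathbf U$ may be used, with the moment condition it requires (for instance, mean square with $\mathbb E[Y^2]<\infty$). Theorem 1 holds in the same mode.

### 3.1. Arbitrary imputation rules

Fix any finite Borel versions of

$$
\begin{aligned}
r(\mathbf x)&=\mathbb E[Y\mid \mathbf X=\mathbf x,\,M=0], &\qquad \eta(\mathbf z)&=\mathbb P(M=1\mid\mathbf Z=\mathbf z),\\
b(\mathbf z)&=\mathbb E[Y\mid \mathbf Z=\mathbf z,\,M=1], & q(\mathbf z)&=\mathbb P(X_1=\mu(\mathbf Z),\,M=0\mid\mathbf Z=\mathbf z),
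\end{aligned}
$$

with $\eta$ and $q$ taking values in $[0,1]$. With the convention $0/0=0$, define

$$
\alpha=\frac{\eta}{\eta+q},\qquad \Delta=b-r^\circ .
$$

**THEOREM 1 (Bertsimas et al. 2021, 2024).** *Let $\mu$ be Borel. A universally consistent learner trained on $\mu$-imputed data converges to a rule that is equal, almost everywhere for the law of $\mathbf W$, to*

$$
f(\mathbf x)=
\begin{cases}
r(\mathbf x), & \text{if } x_1\neq\mu(\mathbf z),\\
\alpha(\mathbf z)\,b(\mathbf z)+(1-\alpha(\mathbf z))\,r(\mathbf x), & \text{if } x_1=\mu(\mathbf z).
\end{cases}
\tag{1}
$$

*Moreover, $\alpha$ is the posterior probability that an entry equal to the imputed value was missing: $\mathbb P(M=1\mid\mathbf W)=\alpha(\mathbf Z)D$ almost surely.*

The proof, in Appendix A, consists of checking that

$$
\mathbb E[Y\mid\mathbf W,M]=r(\mathbf W)+\Delta(\mathbf Z)\,M, \tag{2}
$$

$$
\mathbb E[M\mid\mathbf W]=\alpha(\mathbf Z)\,D. \tag{3}
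$$

By (2), a forecaster who knows $M$ applies $r$ to the imputed vector and adds the correction $\Delta$ if the entry was missing. A forecaster who sees only $\mathbf W$ replaces $M$ by its conditional mean (3). The result is $r(\mathbf W)+\Delta(\mathbf Z)\alpha(\mathbf Z)D$, which is $f(\mathbf W)$.

**REMARK 1.** The law of $\mathbf W$ is the measure under which the learner is trained and evaluated. Lebesgue measure on $\mathbb R^d$ would ignore the graph of $\mu$, and with it the second line of (1). If $\mathbf Z$ has a positive density, Theorem 1 determines the limit at $(\mu(\mathbf z),\mathbf z)$ for Lebesgue-almost every $\mathbf z$ with $\eta(\mathbf z)+q(\mathbf z)>0$.

**REMARK 2.** The law of $X_1$ may be discrete, continuous or mixed. The proof is also unchanged if $X_1$ is a block of covariates that are missing together.

The same two identities measure the cost of imputation. The pair $(\mathbf W,M)$ carries exactly the information in the incomplete observation, so $B=\mathbb E[Y\mid\mathbf W,M]$ is the Bayes predictor.

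**COROLLARY 1.** *Almost surely,*

$$
\mathbb E\big[(B-f(\mathbf W))^2\mid\mathbf Z\big]=\eta(\mathbf Z)\,(1-\alpha(\mathbf Z))\,\Delta(\mathbf Z)^2. \tag{4}
$$

*Hence, for almost every $\mathbf z$ with $\eta(\mathbf z)>0$, impute-then-regress is Bayes optimal given $\mathbf Z=\mathbf z$ if and only if $\alpha(\mathbf z)=1$ or $\Delta(\mathbf z)=0$. If $\mathbb E[Y^2]<\infty$, its excess squared-error risk is the expectation of (4).*

*Proof.* We omit the argument $\mathbf Z$. By (1) and (2), $B-f(\mathbf W)=\Delta\,(M-\alpha D)$. Since $MD=M$, we have $(M-\alpha D)^2=(1-2\alpha)M+\alpha^2D$. Given $\mathbf Z$, this has mean $(1-2\alpha)\eta+\alpha^2(\eta+q)=\eta(1-\alpha)$. The last claim holds because $Y-B$ is orthogonal to $B-f(\mathbf W)$. □

This recovers the de-imputation criterion of Bertsimas et al. (2021, Corollary 1), including the harmless case $\Delta=0$ added in the 2024 revision.

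### 3.2. Recovering the statement under MAR

The 2021 theorem takes $\mu$ almost surely continuous. Such a rule is continuous on a Borel set of full probability, so it agrees almost surely with a Borel rule and Theorem 1 applies. Let $p_\mu(\mathbf z)=\mathbb P(X_1=\mu(\mathbf Z)\mid\mathbf Z=\mathbf z)$. The MAR assumption $X_1\perp\!\!\!\perp M\mid\mathbf Z$ gives $q=p_\mu(1-\eta)$, and therefore

$$
\alpha=\frac{\eta}{\eta+p_\mu(1-\eta)},
$$

which is the original weight. The three original cases now follow from (1):

1. If $x_1\ne\mu(\mathbf z)$, then $f(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x,M=0]$.
2. If $x_1=\mu(\mathbf z)$ and $\eta(\mathbf z)=0$, then $\alpha(\mathbf z)=0$ and the same formula holds.
3. Otherwise,
$$
f(\mathbf x)=\alpha(\mathbf z)\,\mathbb E[Y\mid\mathbf Z=\mathbf z,M=1]+(1-\alpha(\mathbf z))\,\mathbb E[Y\mid X_1=\mu(\mathbf z),\mathbf Z=\mathbf z,M=0].
$$

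The 2021 statement prints the last expectation without the condition $M=0$, although the corresponding term of its proof carries that condition. The omission has no effect if $p_\mu=0$, as when $\mathbf X$ has a density, because then $\alpha=1$ in the third case. It also has no effect if $\mathbb E[Y\mid\mathbf X,M]=\mathbb E[Y\mid\mathbf X]$, because we may then take $r(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$. In both situations we obtain the formula exactly as printed. In general, the condition must be kept.

**EXAMPLE 1.** Let $X_1$, $M$ and $Z$ be independent, with $X_1$ and $M$ Bernoulli$(1/2)$ and $Z$ standard normal. Take $Y=M$ and $\mu\equiv1$. Both $\mathbb E[Y\mid\mathbf X]$ and $\eta$ are constantly $1/2$, and every hypothesis of the 2021 theorem holds. The event $\{W_1=1\}$ has probability $3/4$, and on it

$$
\mathbb E[Y\mid\mathbf W]=\frac{1/2}{3/4}=\frac23 .
$$

Formula (1) agrees, since $\alpha=2/3$, $b=1$ and $r=0$. Without the condition $M=0$, it would give $\frac23\cdot1+\frac13\cdot\frac12=\frac56$.

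## 4. Conclusion

Regression on imputed data reduces to regression of the missingness indicator. Identity (2) removes the response from the problem. Identity (3) justifies Bayes' rule on the graph of $\mu$ without dividing by the probability of a null event. Together they replace the shrinking balls, the volume estimates, the split between discrete and continuous covariates, and the regularity assumptions those steps required. When several covariates can be missing separately, the graphs of different patterns may overlap. It would be interesting to describe the posterior weights as explicitly in that setting.

## References

- D. Bertsimas, A. Delarue, and J. Pauphilet. Prediction with missing data. arXiv:2104.03158, 2021 version.
- D. Bertsimas, A. Delarue, and J. Pauphilet. Simple imputation rules for prediction with missing data: Theoretical guarantees vs. empirical performance. *Transactions on Machine Learning Research*, 2024.
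- J. Josse, N. Prost, E. Scornet, and G. Varoquaux. On the consistency of supervised learning with missing values. arXiv:1902.06931, 2019. Later versions with J. M. Chen.
- M. Le Morvan, N. Prost, J. Josse, E. Scornet, and G. Varoquaux. Linear predictor on linearly-generated data with missing values: non consistency and solutions. arXiv:2002.00658, 2020.
- M. Le Morvan, J. Josse, E. Scornet, and G. Varoquaux. What's a good imputation to predict with missing values? In *Advances in Neural Information Processing Systems*, 2021.
- C. F. Manski, M. Gmeiner, and A. Tambur. Misguided use of observed covariates to impute missing covariates in conditional prediction: A shrinkage problem. arXiv:2102.11334, 2021.

## Appendix A: Proof of Theorem 1

*Proof.* The imputed examples are i.i.d. copies of $(\mathbf W,Y)$. By Definition 1, it suffices to establish (3) and show that $\mathbb E[Y\mid\mathbf W]=f(\mathbf W)$. Below, $\eta$, $q$, $\alpha$ and $\Delta$ are evaluated at $\mathbf Z$.

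On $\{M=0\}$ we have $\mathbf W=\mathbf X$. On $\{M=1\}$, the vectors $\mathbf W=(\mu(\mathbf Z),\mathbf Z)$ and $\mathbf Z$ determine each other. This gives (2):

$$
\mathbb E[Y\mid\mathbf W,M]=(1-M)\,r(\mathbf X)+M\,b(\mathbf Z)=r(\mathbf W)+\Delta M .
$$

Next, $D=M+\mathbb 1\{X_1=\mu(\mathbf Z),M=0\}$, so $\mathbb E[D\mid\mathbf Z]=\eta+q$. The variable $M-\alpha D$ vanishes unless $D=1$, that is, unless $\mathbf W=(\mu(\mathbf Z),\mathbf Z)$. Hence, for every bounded Borel $h$,

$$
\mathbb E\big[(M-\alpha D)\,h(\mathbf W)\big]
=\mathbb E\big[(M-\alpha D)\,h^\circ(\mathbf Z)\big]
=\mathbb E\big[(\eta-\alpha(\eta+q))\,h^\circ(\mathbf Z)\big]=0 .
$$

Since $\alpha D$ is a function of $\mathbf W$, this proves (3).

Finally, $r(\mathbf W)$ and $\Delta$ are functions of $\mathbf W$, so conditioning (2) on $\mathbf W$ yields

$$
\mathbb E[Y\mid\mathbf W]=r(\mathbf W)+\Delta\,\mathbb E[M\mid\mathbf W]=r(\mathbf W)+\Delta\,\alpha D=f(\mathbf W).
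$$

This step does not require $r(\mathbf W)$ or $\Delta$ to be integrable: it is valid on each event $\{|r(\mathbf W)|+|\Delta|\le k\}\in\sigma(\mathbf W)$, $k\in\mathbb N$, and these events cover the sample space. □
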